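# Critical Elasticity: When Deterministic Rate Controllers Can Stabilize a DeFi Lending Pool with Unknown Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive lending protocols such as AgileRate learn demand and supply in order to hold utilization at a target, and higher user elasticity has been proposed as a way to make them robust. We determine how far this approach extends beyond linear curves. We consider a pool that passes all interest to its lenders. Users respond within one block along unknown curves whose elasticities lie in known bands. We give an exact, closed-form condition on the bands under which a deterministic controller can keep utilization deviations proportional to the shocks that cause them. When the condition fails, every deterministic controller faces fixed curves on which a single arbitrarily small shock grows exponentially, even if the optimal rate is known. For bands of equal width, the critical width is $3+2\sqrt2$. If only upper bounds on the elasticities are known, the largest supply bound that is safe for every demand bound is the golden ratio. For sufficiently wide bands, randomization cannot bound the expected amplification either. For curves that are concave in logarithmic coordinates, with elasticities at most $E$, the threshold disappears, but the optimal deterministic amplification is $e^{\Theta(E)}$. Allowing the protocol to retain excess interest makes the amplification at most quadratic in the elasticities.

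## 1 Introduction

**One rate for two sides** A lending pool posts a borrow rate $r$. If it distributes all interest, its lenders earn $rU$, where $U$ is the utilization. When utilization moves, the protocol therefore cannot hold both the borrowers' cost and the lenders' yield fixed. It must pass the movement to one side or divide it between the two, and their reactions determine the next utilization.

**Current approaches** AgileRate, due to Bastankhah, Nadkarni, Wang and Viswanath [1], models the market by monotone demand and supply curves. Its controller fits linear curves by recursive least squares and aims at the rate that achieves a target utilization $U^*$. For inelastic lenders, the authors bound steady-state manipulation by a quantity inversely proportional to the slope of demand. This leads them to recommend making both sides of the market more elastic [1, Sections 4.1 and 4.3].

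**Challenges with unknown curves** The true curves of [1] aggregate individual reservation rates and need not be linear. Past data then says little about rates that have not been offered. A shock forces the pool to offer a new rate to at least one side. An unexpected response forces a rate further out, and so on. We ask whether any controller can learn quickly enough to end this sequence.

**Elasticity versus stability** The answer changes at a critical curve in the space of elasticity bands. Scaling up the bands eventually crosses it, apart from degenerate cases. In the worst case, added elasticity can therefore be used safely only if it is also known precisely enough.

Our analysis builds on the work of Xie and Guo [2] on the limits of feedback. Appendix B describes what we take from it and discusses other related work.

### 1.1 Our Contributions

**A controller that works up to the threshold:** (Section 3) Below the critical curve, we give a deterministic controller whose deviations in rate and utilization are always proportional to the market shift plus a known bound on the disturbances. The long-run bound on its utilization error does not depend on the shift.

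**A matching lower bound:** (Section 4.1) On and beyond the curve, no deterministic controller contains even a single shock on all admissible markets.

**Randomization and regular curves:** (Sections 4.2 and 4.3) When both bands have width at least 128, randomized controllers have unbounded worst-case expected amplification. For curves that are concave in logarithmic coordinates, with elasticities in $[0,E]$, we prove upper and lower bounds exponential in $E$ for deterministic controllers.

**A mitigation:** (Section 4.4) These lower bounds depend on the rule that all interest goes to lenders. Capping their yield removes them.

**Explicit thresholds:** (Section 5) We evaluate the criterion in the main special cases.

## 2 Problem formulation

### 2.1 Market participants and pool mechanics

**Borrowers and lenders** Following [1], demand responds to the posted rate and supply responds to the effective rate, each one block later:
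$$B_{t+1}=f(r_t)\,e^{w_t^b},\qquad L_{t+1}=g(r_tU_t)\,e^{w_t^l},\qquad U_t=B_t/L_t .$$
The disturbances satisfy $|w_t^b|+|w_t^l|\le\delta$, where $\delta>0$, and are otherwise arbitrary. They can represent noise or the actions of users who control a share of order $\delta$ of the pool.

**Logarithmic coordinates** Fix a reference rate $\bar r$, such as the optimal rate before the market changed. Put
$$u_t=\ln\frac{U_t}{U^*},\qquad p_t=\ln\frac{\bar r}{r_t},\qquad y_t=u_t-p_t=\ln\frac{r_tU_t}{\bar rU^*}.$$
Choosing a rate thus splits $u_t$ into a discount $p_t$ for borrowers and a premium $y_t$ for lenders. With $F(p)=\ln f(\bar re^{-p})$ and $G(y)=\ln\big(U^*g(\bar rU^*e^y)\big)$, the dynamics become
$$u_{t+1}=H(p_t,u_t)+w_t,\qquad H(p,u):=F(p)-G(u-p),\qquad |w_t|\le\delta. \tag{1}$$

**Elasticity bands** The slopes of $F$ and $G$ are the elasticities of demand and supply. Fix bands $0\le d_0\le d_1$ and $0\le s_0\le s_1$. A market is *admissible* if:

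- all difference quotients of $F$ lie in $[d_0,d_1]$;
- all difference quotients of $G$ lie in $[s_0,s_1]$;
- there is an optimal rate $r^*$, meaning that $f(r^*)=U^*g(r^*U^*)$.

The curves are fixed from time $0$ on. The *shift* is $\Delta=\max\{|u_0|,|\ln(\bar r/r^*)|\}$.

**Protocol** A controller knows the bands, $\delta$, $\bar r$ and $U^*$. It chooses $r_t>0$ as any function of all rates and volumes observed so far.

**Liquidity limits** The model of [1] also truncates loans and withdrawals that the pool cannot serve. We omit this truncation. In a pool that starts near equilibrium with $U^*<1$, our positive results keep it inactive for small shocks. With truncation, our lower bounds say that the stated deviation occurs unless the pool runs short of liquidity by then.

### 2.2 Protocol objectives

The *amplification* of a deterministic controller is the supremum of $|u_t|/\delta$ over all times, admissible markets, disturbances, and shifts $\Delta\le\delta$. Let $\Gamma^*$ be its infimum over deterministic controllers. All our bounds on $\Gamma^*$ hold for every $\delta>0$.

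Amplification measures the utilization stability that motivates [1]. It differs from the Rate Deviation metric of that paper, since a controller can post $r^*$ forever while utilization oscillates.

### 2.3 The critical curve

Assume that $D:=d_1s_1-d_0s_0>0$, and define
$$\alpha=\frac{s_1+d_0}{D},\qquad \beta=\frac{s_0+d_1}{D},\qquad \gamma=\alpha-\beta,\qquad \kappa=1-\gamma .$$
We call the bands *supercritical* if
$$\alpha<1\qquad\text{and}\qquad \sqrt\alpha+\sqrt{\beta\Big(1+\frac1{1-\alpha+\beta}\Big)}\le1, \tag{2}$$
and *subcritical* otherwise. Theorems 1 and 2 together show that **$\Gamma^*$ is finite if and only if the bands are subcritical.**

The case $D=0$ includes perfectly inelastic lenders. There, raising $d_1$ and $s_1$ by $1/2$ gives bands with $\alpha+\beta\ge2$. These are subcritical, so $\Gamma^*$ is again finite.

## 3 Protocol design

**Anchors** Our controller does not fit curves. It stores a short list of *anchors* $(p,u,z)$, each recording that discount $p$ at deviation $u$ led to approximately $z$. It also maintains an interval $K$. If the current deviation is close enough to an anchor, a suitable split of the difference keeps the next deviation near $K$. Otherwise the controller enlarges $K$ and records a new anchor.

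**Converging to the target** Between enlargements, the controller makes small corrections to the rates it has already used. Algorithm 1 in Appendix A gives the details.

**Theorem 1.** *For subcritical bands there is a constant $\Gamma$, depending only on the bands, such that Algorithm 1 satisfies*
$$|u_t|+|\ln(r_t/r^*)|\le\Gamma\,(\Delta+\delta)\qquad\text{for all }t$$
*on every admissible market, for every shift and all disturbances. Moreover, for all sufficiently large $t$,*
$$|u_t|\le2(1+s_1)\delta\qquad\text{and}\qquad (d_0+s_0)\,|\ln(r_t/r^*)|\le3(1+s_1)^2\delta .$$

The main idea is to assign each anchor the *position* $x=(u-\gamma z)/\kappa$. As long as $z\in K$, the range of deviations that an anchor can handle depends only on $x$ and $K$. Progress can then be measured by one number: how far $K$ extends beyond the positions, relative to their spread. For subcritical bands, every enlargement after the first reduces this number by a fixed amount.

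## 4 Adversarial analysis

Our lower bounds use a *single shock*: $\bar r=r^*$, $u_0=\delta$, and all later disturbances vanish. One small borrower who acts for one block creates this situation. From then on, every user follows the true curves.

### 4.1 Deterministic controllers

**Theorem 2.** *For supercritical bands there are $c>0$ and $\Lambda>1$, depending only on the bands, with the following property. For every deterministic controller there is an admissible market on which a single shock gives*
$$|u_t|\ge c\,\Lambda^t\delta\qquad\text{for all }t.$$

Utilization therefore leaves any fixed window around its target within $O(\log(1/\delta))$ blocks. The proof defines the curves only as far as the controller has explored them. At each new rate, we compare the extensions that make the next utilization highest and lowest. Condition (2) ensures that one of them keeps the deviation well outside the explored positions. Deliberate exploration does not prevent this.

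### 4.2 Randomized controllers

AgileRate randomizes its rates, so we also consider curves that are fixed before the controller's random choices.

**Theorem 3.** *Suppose both bands have width at least $W>64$. For every randomized controller and every $n$, there is an admissible market on which a single shock gives*
$$\Pr\big[\,|u_n|\ge4^n\delta\,\big]\ge(1-64/W)^n .$$
*In particular, $\mathbb E|u_n|\ge2^n\delta$ if $W\ge128$.*

For large $W$, a small shock $\delta$ thus causes a deviation of constant size with probability at least $\delta^{O(1/W)}$.

### 4.3 Regular curves

The elasticities in Theorem 2 may rise and fall many times. Call a market *regular* if $F$ and $G$ are concave. The linear curves of [1] have this property wherever they are positive.

**Theorem 4.** *Let both bands be $[0,E]$ with $E\ge1$, and restrict the definition of $\Gamma^*$ to regular markets. Then*
$$2^{\lfloor E/32\rfloor}\le\Gamma^*\le160E\cdot2^{384E}.$$

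Concavity gives the adversary a total budget of order $E$ for changes of slope. A constant amount of this budget doubles the deviation. Algorithm 2 extrapolates its most recent slope measurements and charges all growth to the same budget.

### 4.4 Mitigating the instability

**Proposition 5.** *Suppose the protocol may retain interest. Let it always post $\bar r$ and pay lenders $\bar r\min\{U_t,U^*\}$. For arbitrary bands, its amplification is at most $(1+s_1)(1+d_1+s_1)$.*

This rule never pays out more than it collects. After a high utilization it offers both sides their reference rates, which ends the sequence of ever larger offers. It contains shocks, but it does not by itself correct a shift.

## 5 Evaluation

We evaluate criterion (2) analytically. For $\alpha<1$, solving it for $\beta$ gives
$$\beta\le\beta^*(\alpha):=\frac{\sqrt{5-4\sqrt\alpha}-1}{2}-\sqrt\alpha+\alpha. \tag{3}$$

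**Corollary 6.**

1. *If both bands have width $W$, then $\Gamma^*<\infty$ exactly when $W<3+2\sqrt2$, wherever the bands are located.*
2. *Let $d_0=s_0=0$. Then $\Gamma^*<\infty$ for every $d_1$ exactly when $s_1\le(1+\sqrt5)/2$. Likewise, $\Gamma^*<\infty$ for every $s_1$ exactly when $d_1\le1$.*
3. *If $D>0$, multiplying all four endpoints by a sufficiently large constant makes $\Gamma^*$ infinite.*

Table 1 shows the boundary between the two extremes of part 2.

| Demand bound $d_1$ | $\le1$ | 2 | 4 | 9 | 25 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Critical supply bound $s_1$ | none | 33.7 | 8.62 | 4.25 | 2.74 | 2.07 | 1.618 |

*Table 1. Critical elasticities for $d_0=s_0=0$, computed from (3).*

## 6 Conclusion

**Elasticity and stability** When a pool distributes all interest, worst-case deterministic control of utilization extends to unknown nonlinear curves exactly up to the curve (2). Regularity replaces the threshold by an exponential cost. Proposals to raise elasticity should therefore take account of how well the new elasticity is known, and of whether the lenders' yield can be capped.

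**Limitations and future work** The exact threshold concerns deterministic controllers. For randomized controllers we have only a lower bound for wide bands. Our lower bounds use nonlinear curves and elastic lenders, so they do not contradict the theorems of [1]. We assume that users respond fully in one block, and we make no empirical claim about where existing pools lie. Gradual responses and the best constant in the exponent of Theorem 4 remain to be studied.

## A Details for our algorithms

### A.1 The controller for subcritical bands

For $\alpha<1$ define
$$M(\theta)=\theta\alpha+(1+\theta)\beta,\qquad \theta_0=\frac{1-\alpha}{\alpha+\beta},\qquad Q(\theta)=(\kappa-M)(\theta-M)-\alpha\beta(1+2\theta)^2 .$$
We abbreviate $M(\theta)$ to $M$. On $[0,\theta_0]$ we have $M\le\kappa$, with equality at $\theta_0$, and
$$|\gamma|\theta\le1-\alpha<\min\{1,\kappa\}. \tag{4}$$

An anchor $(p^\circ,u^\circ,z^\circ)$ *covers $u$ for* $K=[k_-,k_+]$ if $z^\circ\in K$ and
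$$-\alpha(z^\circ-k_-)-\beta(k_+-z^\circ)\le u-u^\circ\le\alpha(k_+-z^\circ)+\beta(z^\circ-k_-). \tag{5}$$
In terms of its position $x=(u^\circ-\gamma z^\circ)/\kappa$, inequality (5) reads
$$\kappa x+\alpha k_--\beta k_+\le u\le\kappa x+\alpha k_+-\beta k_-. \tag{6}$$
Lemma 8 below turns a covering anchor into a discount.

Decreasing $\alpha$ only strengthens (5), so that lemma remains applicable. If $\alpha\ge1$, we may therefore replace it, in Algorithm 1 and its analysis, by a number in $(0,1)$ with $\sqrt\alpha+\sqrt\beta>1$. We recompute $\gamma$ and $\kappa$ accordingly, and (2) still fails.

By Lemma 7 below, $Q<0$ on $[0,\theta_0]$. By compactness we can fix $0<\varepsilon\le\min\{1,\beta/2\}$ such that
$$(\kappa-M)(\theta+\varepsilon-M)\le\alpha\beta(1+2\theta)(1+2\theta-\varepsilon)\qquad\text{on }[0,\theta_0]. \tag{7}$$
Set $\mu=\min\{\alpha,\beta\}$, $\zeta=(1+s_1)\delta$, and
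$$C=1+(\alpha+\beta)\Big(\frac{1+2\theta_0}{\kappa}+\frac{1+\theta_0}{\alpha\beta}\Big),\qquad \sigma=\min\Big\{\frac{\beta\mu\varepsilon}{2\kappa C},\frac{\mu}{2(\alpha+\beta)}\Big\}.$$

**Algorithm 1.** The state consists of a list of anchors, a number $\theta$, a radius $R$, and a table indexed by the cells $[j\delta,(j+1)\delta)$, $j\in\mathbb Z$. Let $X=[x_-,x_+]$ be the convex hull of the anchor positions and $\ell$ its length, and let $K=[x_--\theta\ell,\,x_++\theta\ell]$.

Start with the single anchor $(0,0,0)$, $\theta=\theta_0$, $R=\delta$ and an empty table. At block $t$, perform step 1 and then either step 2 or step 3.

1. *Reset.* If $\ell>0$ and $\operatorname{dist}(u_t,K)>\varepsilon\ell$, return to the single anchor $(0,0,0)$ and $\theta=\theta_0$. Double $R$ and erase the table.

2. *Routine step.* This applies in two cases.
   - If $\ell=0$ and $|u_t|\le R$, the default discount is $0$.
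   - If $\ell>0$ and $\operatorname{dist}(u_t,X)\le M\ell$, the default is given by Lemma 8 for an anchor that covers $u_t$ for $K$.

   If the cell of $u_t$ is empty, store the default in it. Post the stored discount. If $|u_{t+1}|>2\zeta$, subtract $\operatorname{sign}(u_{t+1})\,\zeta/(d_1+s_1)$ from the stored discount.

3. *Expansion.* This applies otherwise. Suppose $u_t>x_++M\ell$; the other case is its mirror image. Put
$$v=\frac{u_t-x_+-M\ell}{\alpha\beta(1+2\theta)},\qquad K^+=[\,k_--\theta\alpha v,\ k_++(1+\theta)\beta v\,].$$
Post the discount $p_t$ given by Lemma 8 for $K^+$ and the anchor at $x_+$. Add the anchor $(p_t,u_t,z)$, where $z$ is the point of $K^+$ nearest to $u_{t+1}$. If $\ell$ was positive, decrease $\theta$ by $\sigma$. Erase the table.

### A.2 The controller for regular markets

**Algorithm 2.** Let $R=80E\delta$. The controller posts $p_t=p(u_t)$, where $p(\cdot)$ is continuous and piecewise linear with $p(0)=0$. We describe it for $u\ge0$. A separate mirrored copy handles $u<0$.

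The breakpoints are $0=a_0<a_1<\dots$, and the slope on the segment starting at $a_k$ is $\lambda_k$. The last segment is unbounded. Initially $a_0$ is the only breakpoint, and we set $\lambda_0=\lambda_1=1/2$.

Suppose $a_k$ is the last breakpoint and $u_t\ge\max\{2a_k,R\}$. After posting $p(u_t)$, *close* segment $k$ by setting $a_{k+1}=u_t$, and record $\ln B_{t+1}$ and $\ln L_{t+1}$. If $k\ge1$, the records at $a_k$ and $a_{k+1}$ give measured secant slopes $\hat d$ of $F$ and $\hat s$ of $G$. Clip them to $[0,E]$ and put
$$\lambda_{k+1}=\frac{\hat s+1/4}{\hat d+\hat s+1/2}.$$

## B Related work

**Interest rates in decentralized lending** Our market model comes from [1], which follows an earlier adaptive protocol [3]. Baude, Challet and Muni Toke [4] optimize rates for a calibrated stochastic model of utilization. Chitra, Erins and Kulkarni [5] attack proportional and proportional-integral controllers. Khan and Cool [6] determine when a rate curve rewards a lender for withdrawing. These works analyze particular controllers or given response models, whereas Theorem 2 covers every deterministic controller. The instability of lagged, elastic supply without control is the classical cobweb effect [7].

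**Limits of feedback** Xie and Guo [2] study $x_{t+1}=\phi(x_t)+v_t+w_{t+1}$, with an additive input $v_t$ and an unknown $L$-Lipschitz function $\phi$. They prove that this class can be stabilized exactly when $L<3/2+\sqrt2$. Later work treats higher-order systems [8], vector systems [9], and parametric systems with an unknown input gain [10].

We take three ideas from [2]:

- controlling from a nearby past observation;
- defining the adversarial function only on the explored range;
- comparing each overshoot with the length of that range.

A lending pool has no additive input, since its rate acts only through two unknown curves. For bands of equal width $W$, the split can imitate an additive input with $L=W/2$. This is why the constant in Corollary 6(1) is twice theirs. For unequal widths, the split also changes the amount of uncertainty. The position $(u-\gamma z)/\kappa$ accounts for this effect and yields the full curve (2). Our proofs do not use any of the cited theorems.

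## C Proofs

### C.1 Two lemmas

**Lemma 7.** *Let $0<\alpha<1$ and $\beta>0$. Then (2) holds if and only if $Q(\theta)\ge0$ for some $\theta\in[0,\theta_0]$. Every such $\theta$ satisfies $M<\min\{\kappa,\theta\}$.*

*Proof.* If $Q(\theta)\ge0$, then $(\kappa-M)(\theta-M)>0$. Since $M\le\kappa$, both factors are positive.

For $\theta\in[0,\theta_0]$ put $\tau=\theta/(1+\gamma\theta)$, which is nonnegative by (4). Expanding gives
$$Q(\theta)=-\beta+(1-2\alpha-\beta+\gamma^2)\theta-(\alpha+\beta-\gamma^2)\theta^2=(1+\gamma\theta)^2q(\tau),$$
where
$$q(\tau)=\kappa\tau-\big(1+(1+\kappa)\tau\big)(\beta+\alpha\kappa\tau).$$
This quadratic is negative at $0$. It is nonnegative at some $\tau>0$ exactly when
$$\kappa-\alpha\kappa-\beta(1+\kappa)\ge2\sqrt{\alpha\beta\kappa(1+\kappa)}.$$
That inequality says $\sqrt\kappa\ge\sqrt{\alpha\kappa}+\sqrt{\beta(1+\kappa)}$, which is (2).

It remains to check that every $\tau>0$ with $q(\tau)\ge0$ comes from some $\theta\in[0,\theta_0]$. Dropping $\beta$ from the last factor of $q$ gives $\alpha(1+\kappa)\tau<1-\alpha$. Hence $\gamma\tau<1$, and $\theta=\tau/(1-\gamma\tau)$ is positive. Since $\alpha(1+\kappa)=\alpha+\beta+\gamma(1-\alpha)$, the same inequality says that $\theta<\theta_0$. ∎

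**Lemma 8.** *Suppose $(p^\circ,u^\circ,z^\circ)$ covers $u$ for $K$. From these data and the bands one can compute $p$ with $|p-p^\circ|\le|u-u^\circ|$ such that, on every admissible market,*
$$\operatorname{dist}\big(H(p,u),K\big)\le|H(p^\circ,u^\circ)-z^\circ| .$$

*Proof.* Replacing $F,G$ by $-F(-\cdot),-G(-\cdot)$ and negating all variables preserves the bands. We may therefore assume $u\ge u^\circ$.

By (5), there are $v_+\in[0,k_+-z^\circ]$ and $v_-\in[0,z^\circ-k_-]$ with $\alpha v_++\beta v_-=u-u^\circ$. Put
$$\xi=\frac{s_1v_++s_0v_-}{D},\qquad \eta=\frac{d_0v_++d_1v_-}{D},\qquad p=p^\circ+\xi .$$
Then $\xi,\eta\ge0$ and $\xi+\eta=u-u^\circ$. Hence
$$H(p,u)-H(p^\circ,u^\circ)\in[d_0\xi-s_1\eta,\ d_1\xi-s_0\eta]=[-v_-,v_+].$$
The claim follows because $z^\circ+[-v_-,v_+]\subseteq K$. ∎

### C.2 Proof of Theorem 1

Implied constants depend only on the bands. Call a state *valid* if $\theta\in(0,\theta_0]$ and:

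- every anchor has $z\in K$;
- consecutive positions differ by at most $(\alpha+\beta)|K|/\kappa$.

The initial state is valid. In a valid state, the intervals (6) have length $(\alpha+\beta)|K|$ and leave no gaps. Their union is $[x_--M\ell,\ x_++M\ell]$, so the anchor required in a routine step exists.

**Lemma 9.** *In an expansion from a valid state, the chosen anchor covers $u_t$ for $K^+$, and the new state is valid. The new length satisfies $\ell'=\Theta(|u_t|)$ if $\ell=0$, and $\ell\le\ell'\le C\ell$ otherwise.*

*Proof.* Take the case $u_t>x_++M\ell$, and write $K^+=[m_-,m_+]$. The choice of $v$ gives $u_t=\kappa x_++\alpha m_+-\beta m_-$. Since $K\subseteq K^+$, the anchor at $x_+$ covers $u_t$.

*The new position.* Define
$$\omega=|K^+|/\kappa=\big((1+2\theta)\ell+Mv\big)/\kappa .$$
The new position $x$ satisfies $\kappa(x-x_+)=\alpha(m_+-z)+\beta(z-m_-)$. Thus $\ell'-\ell=x-x_+$ moves affinely from $\alpha\omega$ to $\beta\omega$ as $z$ moves from $m_-$ to $m_+$.

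We claim that
$$\kappa(\omega-v)=(1+2\theta)\ell-(\kappa-M)v\ge\varepsilon\ell. \tag{8}$$
If $\ell=0$, then $\theta=\theta_0$ and $M=\kappa$. So (8) holds, $\omega=v$, and $\ell'=\Theta(|u_t|)$.

If $\ell>0$, no reset occurred, so $M\ell<u_t-x_+\le(\theta+\varepsilon)\ell$. Now (7) gives (8). We also get $\theta>M-\varepsilon\ge\beta/2$ and $v\le(1+\theta_0)\ell/(\alpha\beta)$. It follows that
$$(1+\mu/\kappa)\ell\le\ell'\le C\ell,\qquad \sigma\ell'\le\theta\mu\varepsilon\ell/\kappa. \tag{9}$$

*The old anchors.* For $\ell>0$, (9) gives $(\theta-\sigma)\ell'\ge\theta\ell$. Hence the new value $\theta'$ is positive, and the new interval $K'$ contains $K$. Both facts are immediate for $\ell=0$. The old anchors and gaps therefore still satisfy the conditions.

*The new output.* Consider the margins
$$x+\theta\ell'-z\qquad\text{and}\qquad z-x_-+\theta\ell'$$
as functions of $z\in K^+$. Their slopes are $-(1+\gamma\theta)/\kappa<0$ and $1-\gamma\theta/\kappa>0$, by (4). Their minima, at $m_+$ and $m_-$ respectively, are $(1+\theta)\beta(\omega-v)$ and $\theta\alpha(\omega-v)$.

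By (8), both minima are at least $\theta\mu\varepsilon\ell/\kappa$. When $\ell>0$, this absorbs the decrease of $\theta$, by (9). So $z\in K'$ in both cases.

*The new gap.* Let $\bar\mu=\max\{\alpha,\beta\}$. Since $v\le\omega$, we have $(\kappa-M)\omega\le(1+2\theta)\ell$. Therefore $(\kappa-M)(\ell'-\ell)\le\bar\mu(1+2\theta)\ell$. Using $M\le\bar\mu(1+2\theta)$ and $2\sigma(\alpha+\beta)\le\mu$, we obtain
$$\kappa(\ell'-\ell)\le\bar\mu(1+2\theta)\ell'\le(\alpha+\beta)(1+2\theta')\ell'=(\alpha+\beta)|K'|.$$
The new state is thus valid. ∎

Since $\theta$ stays positive, at most $1+\theta_0/\sigma$ expansions occur without an intervening reset. Put $\chi=\delta+(1+d_1+s_1)\Delta$ and $p^*=\ln(\bar r/r^*)$, so that $H(p^*,0)=0$.

**Anchors are accurate.** We claim that every anchor satisfies $|H(p,u)-z|\le\chi$. For $(0,0,0)$ this follows from $|p^*|\le\Delta$.

At an expansion, $H(p_t,u_t)$ is within $\chi$ of $K^+$, by Lemma 8 and induction. It is also within $\delta$ of $u_{t+1}$, which settles the case $z=u_{t+1}$. If $u_{t+1}>z=m_+$, the first fact gives $H\le z+\chi$ and the second gives $H\ge z-\chi$. The remaining case is symmetric.

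In all cases $|u_{t+1}-z|\le\chi+\delta$, so $u_{t+1}$ is within $O(\chi)$ of the new $K$.

**Table corrections do no harm.** Let $\bar u$ be the deviation at which a cell was filled, and let $p$ be its current entry. At each visit to the cell, $|u_{t+1}-H(p,\bar u)|\le\zeta$. The function $H(\cdot,\bar u)$ is nondecreasing and $(d_1+s_1)$-Lipschitz. By monotonicity of $F$ and $G$, it has a zero between $p^*$ and $p^*+\bar u$.

When an entry is corrected, $H(p,\bar u)$ has the sign of $u_{t+1}$ and magnitude greater than $\zeta$. The correction moves this value toward $0$ by at most $\zeta$. So the entry moves in steps of fixed size toward that zero and never passes it. In particular:

- each entry is corrected finitely often;
- $H(p,\bar u)$ stays between $0$ and its value at the default.

Since $0\in K$, a routine step with $\ell>0$ gives $\operatorname{dist}(u_{t+1},K)\le\chi+\zeta$. A routine step with $\ell=0$ gives $|u_{t+1}|\le\chi+s_1R+\zeta$.

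**Deviations are bounded.** We have shown that $\operatorname{dist}(u_t,K)=O(\chi)$ whenever a block starts with $\ell>0$. A reset therefore requires $\ell=O(\chi)$, and then $|u_t|=O(\chi)$.

An expansion from $\ell=0$ requires $|u_t|>R$. By Lemma 9, $\ell=\Omega(R)$ whenever $\ell>0$. Resets thus occur only while $R=O(\chi)$. They are finite in number, and $R=O(\chi)$ throughout.

Consequently $|u_t|=O(\chi)$ whenever $\ell=0$. Lemma 9 and the bound on the number of expansions now give $\ell=O(\chi)$ and $|u_t|=O(\chi)$ at all times.

By Lemma 8, each new anchor's discount and each default is within $O(\chi)$ of an existing anchor's discount. The number of anchors is bounded, so all these discounts are $O(\chi)$. Each table entry lies between its default and a point of magnitude at most $|p^*|+|\bar u|$. Hence $|p_t-p^*|=O(\chi)$, which proves the first claim.

**Convergence.** There are finitely many resets and expansions. After the last of them, finitely many cells are visited, and each is corrected finitely often. So eventually $|u_t|\le2\zeta$ at every block. Then
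$$(d_0+s_0)|p_t-p^*|\le|H(p_t,0)|\le|u_{t+1}|+\delta+s_1|u_t|\le3(1+s_1)^2\delta .$$
This completes the proof. ∎

### C.3 Proof of Theorem 2

Fix $\theta$ with $Q(\theta)\ge0$ as in Lemma 7.

**The invariant.** We simulate the controller, defining $F$ and $G$ on growing intervals $I$ and $J$ and using only the extreme slopes. Initially $I=J=\{0\}$ and $F(0)=G(0)=0$. Put
$$P_F(p)=p-\gamma F(p),\qquad P_G(y)=y+\gamma G(y).$$
The identities $\alpha d_1-\beta d_0=1=\beta s_1-\alpha s_0$ give
$$\begin{aligned}1-\gamma d_1&=\beta(d_1-d_0),&\qquad 1-\gamma d_0&=\alpha(d_1-d_0),\\ 1+\gamma s_0&=\beta(s_1-s_0),&\qquad 1+\gamma s_1&=\alpha(s_1-s_0).\end{aligned} \tag{10}$$
So $P_F$ and $P_G$ are nondecreasing. Let
$$X=[x_-,x_+]=\big(P_F(I)+P_G(J)\big)/\kappa,\qquad \ell=x_+-x_- .$$
We maintain the invariant
$$u_t\ge x_++\theta\ell\qquad\text{or}\qquad u_t\le x_--\theta\ell. \tag{11}$$
It holds at time $0$, when $X=\{0\}$. By reflection, suppose that $u=u_t$ satisfies the first alternative.

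**Two extensions.** Let the controller choose any $p$, and put $y=u-p$. Let $\xi^+$ and $\xi^-$ be the nonnegative distances by which $p$ lies above and below $I$. Define $\eta^\pm$ in the same way for $y$ and $J$. Set
$$\kappa\omega^\pm=(d_1-d_0)\xi^\pm+(s_1-s_0)\eta^\pm .$$
We extend $F$ linearly to $p$, and $G$ linearly to $y$, in one of two ways.

| Extension | $F$ above $I$ | $F$ below $I$ | $G$ above $J$ | $G$ below $J$ | New $X$, by (10) |
|---|---|---|---|---|---|
| High | $d_1$ | $d_0$ | $s_0$ | $s_1$ | $[x_--\alpha\omega^-,\ x_++\beta\omega^+]$ |
| Low | $d_0$ | $d_1$ | $s_1$ | $s_0$ | $[x_--\beta\omega^-,\ x_++\alpha\omega^+]$ |

Write the two values of $u'=F(p)-G(y)$ as $x_++z_H$ and $x_++z_L$. Then $z_H-z_L=\kappa(\omega^++\omega^-)$. Under either extension,
$$u-\gamma u'=P_F(p)+P_G(y). \tag{12}$$
Under the high extension, (10) bounds the right side by $\kappa(x_++\beta\omega^+-\alpha\omega^-)$. Since $\kappa+\gamma=1$,
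$$\theta\ell\le u-x_+\le\gamma z_H+\kappa(\beta\omega^+-\alpha\omega^-)=\alpha z_H-\beta z_L-\kappa(\alpha+\beta)\omega^-. \tag{13}$$

**One extension preserves the invariant.** Suppose that both violate (11). Then
$$z_H<\theta\ell+(1+\theta)\beta\omega^++\theta\alpha\omega^-,\qquad -z_L<(1+\theta)\ell+\theta\alpha\omega^++(1+\theta)\beta\omega^-. \tag{14}$$
Adding these inequalities gives
$$(\kappa-M)(\omega^++\omega^-)<(1+2\theta)\ell. \tag{15}$$
Next, substitute (14) into (13). The coefficient of $\omega^-$ is
$$\theta\alpha^2+(1+\theta)\beta^2-\kappa(\alpha+\beta)\le(\alpha+\beta)(M-\kappa)<0 .$$
Dropping that term leaves
$$(\theta-M)\ell<\alpha\beta(1+2\theta)\omega^+ .$$
Multiplying by $\kappa-M>0$ and applying (15) yields $Q(\theta)\ell<0$, a contradiction. We keep an extension that preserves (11).

**Growth.** Let $Z$ be the distance from $u$ to the farther endpoint of $X$, here $u-x_-$. Primes denote values at the next block. By (11), $\ell'\le Z'/(1+\theta)$. By (12) and $X\subseteq X'$,
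$$Z\le\kappa x'_++\gamma u'-x'_- .$$
The right side equals $\kappa\ell'+\gamma Z'$ if $u'\ge x'_+$, and equals $\ell'-\gamma Z'$ if $u'\le x'_-$. Hence $Z'\ge\Lambda Z$, where
$$\frac1\Lambda=\max\Big\{\frac{1+\gamma\theta}{1+\theta},\ \frac1{1+\theta}-\gamma\Big\}.$$
The first term lies in $(0,1)$, by (4) and $\gamma<1$. The second is less than $1$, because $\theta>M\ge(1+\theta)\beta>-(1+\theta)\gamma$. So $\Lambda>1$.

Initially $Z=\delta$, and $0\in X$ at all times. Therefore (11) gives
$$|u_t|\ge\operatorname{dist}(u_t,X)\ge\frac{\theta}{1+\theta}\,\Lambda^t\delta .$$

Finally, take the union of all the extensions, and continue it to $\mathbb R$ within the bands if necessary. No value was ever revised. The result is one fixed admissible market with $r^*=\bar r$, on which the controller produces the simulated run. ∎

### C.4 Proof of Theorem 3

Set $F(0)=G(0)=0$. On each cell $\pm[2^j,2^{j+1}]$, $j\in\mathbb Z$, give each curve an independent slope drawn uniformly from its band. Let $m_t=\max_{i\le t}\max\{|p_i|,|y_i|\}$ and $m_{-1}=0$. Call block $t$ *good* if $|u_t|\ge8m_{t-1}$. Block $0$ is good.

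Condition on the controller's random choices, and reveal slopes as the run proceeds. The history through the choice of $p_t$ depends only on cells that meet $(-m_{t-1},m_{t-1})$. The other slopes remain independent and uniform.

Suppose that blocks $0,\dots,t$ are good. Then $m_t\ge|u_t|/2\ge4m_{t-1}$ and $m_t>0$, so $m_t$ is attained by $|p_t|$ or $|y_t|$. Choose $j$ with $2^{j+1}\le m_t<2^{j+2}$. On the curve and side where $m_t$ is attained, cell $j$ is unrevealed, since $2^j>m_t/4\ge m_{t-1}$. It also lies entirely between $0$ and the queried point.

Given all other slopes, $u_{t+1}$ is therefore uniform on an interval of length at least $Wm_t/4$. It falls in $(-8m_t,8m_t)$ with probability at most $64/W$. Otherwise block $t+1$ is good, and $|u_{t+1}|\ge8m_t\ge4|u_t|$.

Thus $|u_n|\ge4^n\delta$ with probability at least $(1-64/W)^n$ over the curves and the controller. By averaging, some fixed pair of curves achieves at least this probability. ∎

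### C.5 Proof of Theorem 4

**Lower bound.** Define $m_t$ as in C.4. Before block $t$, both curves will be defined and concave on $[-m_{t-1},m_{t-1}]$, and we will have $|u_t|\ge4m_{t-1}$. Initially $F(0)=G(0)=0$ and all four end slopes are $E/2$.

Any choice of the controller has $m_t\ge|u_t|/2\ge2m_{t-1}$. Consider two extensions to $[-m_t,m_t]$.

- The first continues all four end slopes.
- The second changes one of them by $16$ in the concave direction, on a curve and side where $m_t$ is attained.

The resulting values of $u_{t+1}$ differ by $16(m_t-m_{t-1})\ge8m_t$. One of them therefore satisfies $|u_{t+1}|\ge4m_t\ge2|u_t|$, and we keep it. All slopes remain in $[0,E]$ for $\lfloor E/32\rfloor$ steps. We then continue both curves linearly.

**Upper bound.** Fix a run of Algorithm 2 and consider all segments it ever creates, on both sides. Put $h(u)=H(p(u),u)$. Once $p(u)$ has been posted, it is never changed, so $u_{t+1}=h(u_t)+w_t$.

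*Slopes of $h$.* Every closed segment has length at least $R$, and $\min\{\lambda_k,1-\lambda_k\}\ge1/(10E)$. Each measured secant slope is therefore within $20E\delta/R=1/4$ of the true one.

For $k\ge2$, let $V_k$ be the sum of the essential oscillations of $F'$ and $G'$ over the arguments that correspond to segments $k-1$ and $k$. The choice of $\lambda_k$ gives $|\lambda_k\hat d-(1-\lambda_k)\hat s|\le1/4$. Hence, almost everywhere on segment $k$,
$$|h'|=|\lambda_kF'-(1-\lambda_k)G'|\le\tfrac12+V_k .$$
This also holds for $k=0,1$ if we set $V_k=E$.

The derivatives $F'$ and $G'$ are monotone with values in $[0,E]$, and each segment enters at most two oscillations. Summing over both sides gives $\sum_kV_k\le4E+4E=8E$.

*One block.* Let $Z_t=\max\{R,|u_0|,\dots,|u_t|\}$. Let $\ell_{k,t}$ be the length of the part of segment $k$ between $0$ and $u_t$. Since $|h(0)|+\delta\le3E\delta\le R/4$,
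$$|u_{t+1}|\le\tfrac34Z_t+\sum_kV_k\ell_{k,t}.$$
Let $j_t=\lfloor\log_2(Z_t/R)\rfloor$ and $T=\{t:j_{t+1}>j_t\}$. For $t\in T$ we have $Z_{t+1}=|u_{t+1}|>Z_t$, so
$$Z_{t+1}/Z_t\le4\sum_kV_k\,\ell_{k,t}/Z_t. \tag{16}$$

*Summing the growth.* The numbers $Z_t$ with $t\in T$ lie in distinct dyadic ranges. For any $a>0$, the sum of $a/Z_t$ over those with $Z_t\ge a$ is therefore at most $3$.

Fix a segment $k$, say on the positive side.

- Before the block that closes it, $\ell_{k,t}$ is either zero or satisfies $\ell_{k,t}\le\max\{a_k,R\}\le Z_t$.
- From that block on, $\ell_{k,t}\le a_{k+1}\le Z_t$.

So $\sum_{t\in T}\ell_{k,t}/Z_t\le6$, and (16) gives $\sum_{t\in T}Z_{t+1}/Z_t\le192E$.

Finally,
$$j_{t+1}-j_t\le1+\log_2(Z_{t+1}/Z_t)\le2Z_{t+1}/Z_t .$$
Since $j_0=0$, we get $j_t\le384E$ for all $t$. Hence $|u_t|\le2R\cdot2^{384E}$. ∎

### C.6 Proof of Proposition 5

The dynamics become
$$u_{t+1}=H(0,0)+w_t+\big[G(0)-G(\min\{u_t,0\})\big].$$
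Put $c=(1+d_1+s_1)\delta$. For $\Delta\le\delta$ we have $|H(0,0)+w_t|\le c$ and $|u_0|\le c$. The bracket is nonnegative, so $u_t\ge-c$ for all $t$. The bracket is then at most $s_1c$, so $u_t\le(1+s_1)c$. ∎

### C.7 Proof of (3) and Corollary 6

For $a=\sqrt\alpha<1$, condition (2) is equivalent to
$$\beta^2+(1+2a-2a^2)\beta-(1-a)^2(1-a^2)\le0 .$$
The constant term is negative and the discriminant is $5-4a$. The positive root is $\beta^*(\alpha)$, which gives (3). The corollary now follows from Theorems 1 and 2, with $D=0$ handled as in Section 2.3.

1. Equal widths $W>0$ give $D=W(d_0+s_0+W)$ and $\alpha=\beta=1/W$. Condition (2) becomes $1+\sqrt2\le\sqrt W$.
2. Here $\alpha=1/d_1$ and $\beta=1/s_1$. On $(0,1)$ we have $0<\beta^*(\alpha)<(\sqrt5-1)/2$, and the upper bound is approached as $\alpha\to0$. This gives the first statement. The second follows from the positivity of $\beta^*$ and the requirement $\alpha<1$.
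3. Scaling the endpoints by $k$ divides $\alpha$ and $\beta$ by $k$, so (2) holds for all large $k$. ∎
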